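# How Much Can Lagrange Multipliers Tighten Upper Bounds for Assortment Optimization under the Mixture of Multinomial Logit Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest upper bound for the unconstrained assortment problem under the mixture of multinomial logit models offers each customer segment its own best assortment. Lagrangian relaxations tighten this bound by penalizing disagreement among the segments. We determine how much such penalties can achieve. One multiplier per product and segment reduces the bound by a factor of at most two, and this is sharp. With multipliers on all sets of at most $k\ge 2$ products, the largest possible factor is $\Theta(\min\{n,\,k^2\log n/\log k\})$, where $n=\min\{N,L\}\ge2$ for $N$ products and $L$ segments. We also show that the worst-case ratio of this order $k$ bound to the optimal expected revenue is $\Theta(\min\{L,\,1+N/k^2\})$ for all $k\ge1$.

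&nbsp;

In the assortment problem under the mixture of multinomial logit models, a firm offers one set of products to several customer segments, each of which chooses according to its own multinomial logit model. The problem is NP-hard; see Bront, Mendez-Diaz and Vulcano (2009) and Rusmevichientong, Shmoys, Tong and Topaloglu (2014). Candidate assortments are therefore judged against upper bounds on the optimal expected revenue.

Dropping the requirement that all segments see the same assortment gives a bound that is easy to compute. Feldman and Topaloglu (2015) attach Lagrange multipliers to this requirement, so that the easy bound corresponds to zero multipliers. Kunnumkal (2015) introduces a tractable continuous version of their bound. He shows that it lies between the Lagrangian bound and the linear programming bound of Bront et al. (2009), and that it is at least as tight as the zero multiplier bound.

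These results rank the bounds but do not say how far apart they can be. In this paper, we ask by what factor multipliers can improve on zero multipliers. We ask this both for the usual multipliers and for multipliers on sets of up to $k$ products. The latter dualize the product constraints that Meissner, Strauss and Talluri (2013) introduced for network revenue management. The resulting bound is at least as tight as every convex relaxation that links the segments only through monomials of degree at most $k$ in the offer decisions. For $k=1$, this class includes the conic relaxation of Şen, Atamtürk and Kaminsky (2018).

The closest quantitative results that we know compare a bound with the optimal revenue. Berbeglia, Flores and Gallego (2021) show that fractional offer decisions can raise the revenue by a factor arbitrarily close to $\min\{N,L\}$. This settles the worst case of the continuous, linear programming and zero multiplier bounds relative to the optimum, but not their ratios to one another. Désir, Goyal and Zhang (2022) prove hardness of approximation within $L^{1-\delta}$, which conditionally limits efficiently computable bounds in the worst case. He, Liu and Tawarmalani (2023) and Zhu, He and Tawarmalani (2026) give finitely convergent hierarchies for sums of ratios and for mixed logit pricing. We are not aware of earlier estimates of what an intermediate order can gain. Our limits on the gain are unconditional and hold on every instance.

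Several of our tools come from other areas. We apply Markov's inequality to polynomials on the cube in the manner of Nisan and Szegedy (1994). Our extremal construction borrows the shape of the dyadic shift of Petermichl (2000) and the use of a telescoping concave function from Burkholder (1984). The logarithm that appears for $k=2$ is akin to the one in the triangular truncation theorem of Kwapień and Pełczyński (1970). The estimates of the duality gap parallel the approximate inclusion-exclusion results of Linial and Nisan (1990), and use a construction and a lower bound of Buhrman, Cleve, de Wolf and Zalka (1999).

Our contributions, all for the problem without constraints on the assortment, are the following. 1) The Lagrangian, continuous Lagrangian, linear programming and zero multiplier bounds are always within a factor of two of each other. Any two consecutive ones can be arbitrarily close to a factor of two apart. 2) For $k\ge2$ and $n=\min\{N,L\}\ge2$, the largest factor by which order $k$ multipliers improve on zero multipliers is $\Theta(\min\{n,k^2\log n/\log k\})$, with absolute constants. This is our main result. Pairwise multipliers can thus gain an unbounded factor, but no fixed order gains more than a logarithmic one. 3) For $k\ge1$, the worst-case ratio of the order $k$ bound to the optimal revenue is $\Theta(\min\{L,1+N/k^2\})$. For $L\ge2$ and $2^{1-N}\le\epsilon\le1/3$, the order needed to guarantee a ratio of $1+\epsilon$ is $\Theta(\sqrt{N\log(1/\epsilon)})$.

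Section 1 states the problem and Section 2 defines the bounds. Section 3 proves the factor of two. Section 4 treats multipliers of higher order, and Section 5 determines the duality gap that remains.

## 1 PROBLEM FORMULATION

We write $[N]=\{1,\dots,N\}$. There are $N$ products with revenues $p_1\ge\dots\ge p_N>0$, which are common to all segments. Segment $l\in[L]$ has arrival rate $\alpha^l>0$ and preference weight $v_j^l\ge0$ for product $j$. We assume that some weight is positive. Since we only study ratios of bounds, we do not normalize the arrival rates. We identify an assortment with its indicator vector $x\in\{0,1\}^N$ and write $x(A)=\sum_{j\in A}x_j$. The revenue from segment $l$ and the optimal expected revenue are

$$
f^l(x)=\alpha^l\,\frac{\sum_j p_jv_j^lx_j}{1+\sum_jv_j^lx_j},\qquad Z^{OPT}=\max_{x\in\{0,1\}^N}\sum_lf^l(x). \tag{1}
$$

We use three standard properties of the multinomial logit model. First, the maximum of $f^l$ over $[0,1]^N$ is attained at a revenue ordered assortment $[j^l]$ with $j^l\in[N]$; see Liu and van Ryzin (2008). Second, removing products can only lower the denominator in (1), so that

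$$
f^l(S\cup S')\le f^l(S)+f^l(S')\quad\text{for disjoint }S,S'. \tag{2}
$$

Third, the model is a random utility model. Conditioning on the set $A$ of products that a customer prefers to $j$, we obtain coefficients $\beta^l_{j,A}\ge0$ such that

$$
f^l(x)=\sum_j\ \sum_{A\subseteq[N]\setminus\{j\}}\beta^l_{j,A}\,x_j\,\mathbf 1\{x(A)=0\}\quad\text{for }x\in\{0,1\}^N. \tag{3}
$$

## 2 UPPER BOUNDS

### 2.1 LAGRANGIAN RELAXATION OF ORDER $k$

Give segment $l$ its own assortment $x^l$ and let $x^0$ be a common assortment. We relax the constraints $\prod_{j\in A}x^l_j=\prod_{j\in A}x^0_j$ for $1\le|A|\le k$, using multipliers $\lambda^l_A$. Writing $\lambda^l(x)=\sum_A\lambda^l_A\prod_{j\in A}x_j$, we obtain the bound

$$
Z^{(k)}=\min_\lambda\Big\{\sum_l\max_{x^l\in\{0,1\}^N}\big[f^l(x^l)-\lambda^l(x^l)\big]+\max_{x^0\in\{0,1\}^N}\sum_l\lambda^l(x^0)\Big\}. \tag{4}
$$

The zero multiplier bound is $Z^{(0)}=\sum_lf^l([j^l])$, and the bound of Feldman and Topaloglu (2015) is $Z^{LR}=Z^{(1)}$. Definition (4) and the next lemma apply to arbitrary functions $f^l$ on the cube.

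**Lemma 1** *(a) $Z^{(k)}$ is the least $z$ for which there are polynomials $q^1,\dots,q^L$ of degree at most $k$ with*

$$
q^l(x)\ge f^l(x)\ \ \forall l,\qquad \sum_lq^l(x)\le z\qquad\text{for all }x\in\{0,1\}^N. \tag{5}
$$

*(b) $Z^{(k)}$ is the maximum of $\sum_l\mathbb E f^l(X^l)$ over random assortments $X^1,\dots,X^L$ for which $\mathbb P(A\subseteq X^l)$ does not depend on $l$ whenever $|A|\le k$.*

**Proof.** Given $\lambda$, the polynomials $q^l=\lambda^l+\max_x[f^l(x)-\lambda^l(x)]$ satisfy (5) with $z$ equal to the objective in (4). Conversely, given (5), we may take each $q^l$ to be multilinear, and then $\lambda^l=q^l-q^l(\emptyset)$ has objective at most $z$. For (b), consider the linear program whose variables are the distributions of $X^0,X^1,\dots,X^L$, with constraints $\mathbb P(A\subseteq X^l)=\mathbb P(A\subseteq X^0)$. Dualizing these constraints gives (4), and strong duality applies. $\square$

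Part (a) shows that $Z^{(0)}\ge Z^{(1)}\ge\dots\ge Z^{(N)}=Z^{OPT}$. Each term of $Z^{(0)}$ is at most $Z^{OPT}$, and (2) gives $Z^{(0)}\le\sum_j\sum_lf^l(\{j\})$. Hence we have the known inequality

$$
Z^{(0)}\le\min\{N,L\}\,Z^{OPT}. \tag{6}
$$

Part (b) explains the scope of our results. Suppose a relaxation maximizes $\sum_lt^l$ subject to $(u,t^l)\in\mathcal K^l$ for all $l$. Here $u$ is a shared vector, and $\mathcal K^l$ is a convex set that contains $\big((\prod_{j\in A}x_j)_{|A|\le k},f^l(x)\big)$ for every assortment $x$. Averaging these points over $X^l$ shows that the value of the relaxation is at least $Z^{(k)}$. Our lower bounds on $Z^{(k)}$ therefore apply to all such relaxations.

### 2.2 CONTINUOUS AND LINEAR PROGRAMMING RELAXATIONS

The bound $Z^{LR-C}$ is defined by (4) with $k=1$ and with $x^1,\dots,x^L$ ranging over $[0,1]^N$. The bound $Z^{LP}$ is the maximum of $\sum_l\sum_j\alpha^lp_jv^l_jy^l_j$ subject to

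$$
\sum_jv^l_jy^l_j+w^l=1,\quad 0\le y^l_j\le w^l,\quad y^l_j\le x_j,\quad w^l-y^l_j\le1-x_j,\quad 0\le x_j\le1\qquad\forall l,j.
$$

Proposition 6 of Kunnumkal (2015) states that $Z^{LR-C}\le Z^{LP}$, and $Z^{LR}\le Z^{LR-C}$ holds by definition.

### 2.3 LIMITING INSTANCES

We call $(f^1,\dots,f^L)$ a *limiting instance* if it is a pointwise limit on $\{0,1\}^N$ of instances of the form (1). Changing every $f^l$ by at most $\eta$ changes $Z^{(k)}$ and $Z^{OPT}$ by at most $L\eta$. Nonzero limiting instances may therefore be used to bound suprema of ratios of these quantities from below. By Lemma 1(a), adding products or segments whose preference weights are all zero changes none of them.

The next lemma uses geometrically spaced revenues, a familiar device from worst-case examples such as those of Rusmevichientong et al. (2014).

**Lemma 2** *The following are limiting instances.*

*(a) $f^l(x)=\mathbf 1\{x\subseteq[l]\}\sum_{j\le l}a^l_jx_j$, where $L=N$ and $a^l_j\ge0$.*

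*(b) $f^l(x)=\mathbf 1\{x\ne\emptyset\text{ and the largest index in }x\text{ lies in }G_l\}$, where $G_1,\dots,G_L$ is a partition of $[N]$ into consecutive nonempty intervals.*

**Proof.** We let $\delta\to0$. For (a), take $p_j=\delta^{2j}$ and $\alpha^l=\delta^{-2l-1}$. Set $v^l_j=a^l_j\delta^{2(l-j)+1}$ for $j\le l$ and $v^l_j=1/\delta$ for $j>l$. Then $\alpha^lp_jv^l_j=a^l_j$ for $j\le l$. If $x\subseteq[l]$, the denominator in (1) tends to one. Otherwise it is at least $1/\delta$, so the products in $[l]$ contribute $O(\delta)$, and the other products contribute at most $\alpha^lp_{l+1}=\delta$.

For (b), take $p_j=\delta^l$ for $j\in G_l$ and $\alpha^l=\delta^{-l}$. Let $v^l_j$ be $0$ before $G_l$, $1/\delta$ on $G_l$ and $1/\delta^2$ after $G_l$. The products after $G_l$ contribute at most $\delta$ to $f^l$. The products in $G_l$ contribute the probability that one of them is chosen, which tends to the stated indicator. $\square$

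## 3 COMPARISON OF THE FIRST ORDER BOUNDS

**Proposition 3** *On every instance,*

$$
Z^{LR}\le Z^{LR-C}\le Z^{LP}\le Z^{(0)}\le2Z^{LR}.
$$

*Each of the ratios $Z^{LR-C}/Z^{LR}$, $Z^{LP}/Z^{LR-C}$ and $Z^{(0)}/Z^{LP}$ has supremum two, already for $N=L=2$.*

**Proof.** The first two inequalities were recalled in Section 2.2. In a feasible solution of the linear program we have $w^l>0$ and $y^l/w^l\in[0,1]^N$, and segment $l$ contributes $f^l(y^l/w^l)\le f^l([j^l])$. This gives the third inequality. For the fourth, let $X^l$ be $[j^l]$ or its complement, each with probability $1/2$. Every product is offered to every segment with probability $1/2$, so Lemma 1(b) gives $Z^{LR}\ge Z^{(0)}/2$.

For sharpness, fix $a,c>0$ and take

$$
p=(1,\delta),\quad v^1=(a,1/\delta),\quad v^2=(0,c),\quad\alpha^1=\frac{1+a}{a},\quad\alpha^2=\frac{1+c}{c\delta}.
$$

Below, $o(1)$ refers to $\delta\to0$ with $a$ and $c$ fixed. On binary vectors, $f^1=x_1(1-x_2)+o(1)$ and $f^2=x_2$. Hence $Z^{(0)}=2+o(1)$ and $Z^{OPT}=1+o(1)$. The polynomials $1-x_2$ and $x_2$ in (5) show that $Z^{LR}=1+o(1)$.

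For the first ratio, fix any multipliers and $t\in[0,1]$. Set $x^2=(1,t)$, and let $x^1=x^0$ be $(1,1)$ with probability $t$ and $(1,0)$ otherwise. The multiplier terms cancel in expectation, so

$$
Z^{LR-C}\ge1-t+\frac{(1+c)t}{1+ct}.
$$

With $t=c^{-1/2}$, the right side tends to two as $c\to\infty$.

For the second ratio, note that $f^2(x)\le(1+c)x_2$ on $[0,1]^2$. Uniformly on this square, we also have

$$
f^1(x)\le\frac{1+a}{1+a+x_2/\delta}+\alpha^1\delta\le1-x_2+o(1),
$$

where the last step uses convexity in $x_2$. Taking $\lambda^1(x)=-x_2$ and $\lambda^2(x)=x_2$ gives $Z^{LR-C}\le1+c+o(1)$. If $a=1/c$, then

$$
x=\Big(1,\frac1{1+c}\Big),\quad y^1_1=w^1=\frac c{1+c},\quad y^1_2=0,\quad y^2_1=y^2_2=w^2=\frac1{1+c}
$$

is feasible for the linear program and has value two. Now let $c\to0$.

For the third ratio, take $a=c$. The objective of the linear program is $(1+c)(y^1_1+y^2_2)+\alpha^1y^1_2$. The constraints give $y^1_2\le\delta$, $y^1_1\le w^1\le1-x_2+\delta$ and $y^2_2\le x_2$. Thus $Z^{LP}\le1+c+o(1)$, and we again let $c\to0$. $\square$

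In particular, the Lagrangian bound can be exact only on instances where offering each segment its own assortment at most doubles the revenue.

## 4 THE GAIN FROM HIGHER ORDER MULTIPLIERS

Let $\Gamma_k(N,L)$ be the supremum of $Z^{(0)}/Z^{(k)}$ over instances with $N$ products and $L$ segments. Proposition 3 gives $\Gamma_1(N,L)=2$ for $N,L\ge2$. In this section, we determine $\Gamma_k(N,L)$ up to absolute constants for all $k\ge2$.

We use Markov's inequality in the following form. If a polynomial $H$ has degree at most $d$ and $0\le H\le z$ on $[0,1]$, then

$$
|H'(\theta)|\le d^2z\quad\text{for all }\theta\in[0,1]. \tag{7}
$$

### 4.1 A LIMIT THAT HOLDS ON EVERY INSTANCE

**Lemma 4** *Let $k\ge1$ and let $\mathcal B$ be a family of disjoint sets of products. For each $l$, let $\mathcal B^l\subseteq\mathcal B$ have at most $k$ members. Then $\sum_l\sum_{B\in\mathcal B^l}f^l(B)\le4k^2Z^{(k)}$.*

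**Proof.** Take polynomials satisfying (5) with $z=Z^{(k)}$. Let $\xi_B$, $B\in\mathcal B$, be independent Bernoulli variables with mean $\theta$, and let $X$ be the union of the sets $B$ with $\xi_B=1$. Define

$$
H(\theta)=\mathbb E\sum_lq^l(X)\sum_{B\in\mathcal B^l}\xi_B\prod_{B'\in\mathcal B^l\setminus\{B\}}(1-\xi_{B'}).
$$

The inner sum is the indicator that exactly one member of $\mathcal B^l$ is selected. Since $q^l\ge0$, we have $0\le H\le z$. The expression under the expectation has degree at most $2k$ in the variables $\xi_B$, so $H$ has degree at most $2k$. The expression vanishes when no set is selected, so the term of $H$ that is linear in $\theta$ comes from the outcomes with exactly one selected set. Hence $H'(0)=\sum_l\sum_{B\in\mathcal B^l}q^l(B)$. The claim follows from (7) and $q^l\ge f^l$. $\square$

**Proposition 5** *Let $k\ge1$, and let $\nu$ be the number of distinct values among $j^1,\dots,j^L$. Then*

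$$
Z^{(0)}\le4k^2\,\lceil\log_{k+1}(\nu+1)\rceil\,Z^{(k)}.
$$

**Proof.** Let the distinct values be $t_1<\dots<t_\nu$ and put $t_0=0$. Let $b=k+1$ and $T=\lceil\log_b(\nu+1)\rceil$. For $s=0,\dots,T-1$, let $\mathcal B_s$ consist of the disjoint intervals

$$
\{t_{(i-1)b^s}+1,\dots,t_{ib^s}\},\qquad1\le i\le\nu/b^s.
$$

Suppose that $j^l=t_m$, and write $m=\sum_{s<T}d_sb^s$ with digits $0\le d_s\le k$. Then $[j^l]$ is the disjoint union of $d_{T-1}$ intervals from $\mathcal B_{T-1}$, followed by $d_{T-2}$ intervals from $\mathcal B_{T-2}$, and so on. Let $\mathcal B^l_s$ be the intervals used from $\mathcal B_s$. By (2),

$$
Z^{(0)}=\sum_lf^l([j^l])\le\sum_{s<T}\sum_l\sum_{B\in\mathcal B^l_s}f^l(B).
$$

Applying Lemma 4 for each $s$ completes the proof. $\square$

### 4.2 INSTANCES THAT ATTAIN THE LIMIT

We first need a concave polynomial that rises as quickly as (7) allows, up to a constant. For an integer $r\ge1$, the Fejér polynomial $\phi_r$ is the polynomial of degree $r-1$ defined by $\phi_r(\sin^2\omega)=\sin^2(r\omega)/(r^2\sin^2\omega)$. It satisfies $\phi_r(0)=1$ and

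$$
\max\{0,1-r^2t\}\le\phi_r(t)\le\min\{1,1/(r^2t)\}\quad\text{for }0<t\le1. \tag{8}
$$

The upper bound follows from $|\sin r\omega|\le\min\{r|\sin\omega|,1\}$, and the lower bound then follows from (7). We put $c_0=1/2430$.

**Lemma 6** *For every $k\ge2$, there is a polynomial $\psi$ of degree at most $k/2$ that is nondecreasing and concave on $[0,1]$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(1/k^2)\ge c_0$.*

**Proof.** For $k\le3$, take $\psi(t)=t$. Otherwise let $r=\lfloor(k+2)/6\rfloor$, so that $1\le r\le k\le9r$, and define

$$
g(t)=\int_0^1\min\{t,s\}\,\phi_r(s)^3\,ds,\qquad t\in[0,1].
$$

This function is nondecreasing and concave, and $g(0)=0$. Since $g''=-\phi_r^3$, it is a polynomial of degree $3r-1\le k/2$. By (8),

$$
g(1)\le\int_0^{r^{-2}}s\,ds+\int_{r^{-2}}^\infty\frac{ds}{r^6s^2}=\frac3{2r^4},\qquad g(r^{-2})\ge\int_0^{r^{-2}}s(1-r^2s)^3\,ds=\frac1{20r^4}.
$$

So $\psi=g/g(1)$ has $\psi(r^{-2})\ge1/30$, and concavity gives $\psi(k^{-2})\ge(r/k)^2/30\ge c_0$. $\square$

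Fix this $\psi$ and let $\Psi=2\psi-\psi^2$, so that $\psi\le\Psi\le\min\{1,2\psi\}$ on $[0,1]$. For an assortment $x$ and a nonempty set $A$ of products, let $\bar x_A=x(A)/|A|$ and $F(A)=|A|\,\Psi(\bar x_A)$. For disjoint nonempty sets $C$ and $P$, let

$$
J(C,P)=\frac{F(C\cup P)-F(C)-F(P)}{|C|},\qquad h(C,P)=\psi(\bar x_C)-\psi(\bar x_P).
$$

As polynomials in $x$, $J$ has degree at most $k$ and $h$ has degree at most $k/2$.

**Lemma 7** *The following hold for every assortment $x$.*

*(a) $J(C,P)\ge\frac{|P|}{|C|+|P|}\,h(C,P)^2$. In particular, $F$ is superadditive on disjoint sets.*

*(b) If $1\le m\le k^2$, $|P|\ge m|C|$ and $x(P)=0$, then $J(C,P)+2h(C,P)\ge c_0m\,\bar x_C$.*

**Proof.** Let $\theta=|C|/(|C|+|P|)$, $y=\psi(\bar x_C)$ and $y'=\psi(\bar x_P)$. The function $\Phi(s)=2s-s^2$ is increasing on $[0,1]$ and $\psi$ is concave. Therefore

$$
\Psi(\bar x_{C\cup P})\ge\Phi(\theta y+(1-\theta)y')=\theta\Phi(y)+(1-\theta)\Phi(y')+\theta(1-\theta)(y-y')^2.
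$$

Dividing by $\theta$ gives (a).

For (b), write $u=\bar x_C$. We have $J=\Psi(\theta u)/\theta-\Psi(u)$ and $2h=2\psi(u)\ge\Psi(u)$, so $J+2h\ge\psi(\theta u)/\theta$. Since $\theta u\le1/m$, concavity gives $\psi(\theta u)\ge m\theta u\,\psi(1/m)\ge c_0m\theta u$. $\square$

In the construction below, a segment may draw revenue from one block of products at each level of a tree, and Lemma 7(b) covers that revenue by a term $J+2h$. When we sum over the segments, the terms $J$ telescope and the terms $h$ enter through orthogonal vectors. The average of $q^l$ over the segments is then bounded independently of the number of levels, while the average of $\max_xf^l(x)$ is proportional to it.

**Lemma 8** *Let $k\ge2$, $1\le m\le k^2$ and $T\ge1$ be integers. There is a nonzero limiting instance with $N=L=(4m)^T$ and $Z^{(0)}/Z^{(k)}\ge c_0mT/14$.*

**Proof.** Split $[N]$ into $4m$ consecutive intervals of equal length, and continue recursively until the intervals are singletons. We call the intervals that get split *nodes*. They form $T$ levels, each of which partitions $[N]$. Let $I_1,\dots,I_{4m}$ be the children of node $I$, from left to right. For every pair $e=(I,i)$ with $i\in[m]$, define

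$$
U^-_e=I_i,\qquad C_e=I_{m+2i-1},\qquad U^+_e=I_{m+2i},\qquad P_e=\bigcup_{i<i'\le m}I_{m+2i'-1}\ \cup\bigcup_{d>3m}I_d.
$$

The sets $U^-_e,C_e,U^+_e,P_e$ lie strictly from left to right in this order. The first three have the same size, and $|P_e|\ge m|C_e|$. By Lemma 2(a),

$$
f^l(x)=\mathbf 1\{x\subseteq[l]\}\sum_{e:\,l\in U^+_e}\bar x_{C_e},\qquad l\in[N],
$$

is a limiting instance. Each $f^l$ is maximized at $[l]$, and so

$$
Z^{(0)}=\sum_e|U^+_e|=NT/4. \tag{9}
$$

Write $J_e=J(C_e,P_e)$ and $h_e=h(C_e,P_e)$, and define

$$
Y^l=\sum_{e:\,l\in U^+_e}h_e-\sum_{e:\,l\in U^-_e}h_e,\qquad q^l=\frac1{c_0m}\Big[\sum_{e:\,l\in U^+_e}J_e+\frac12(1+Y^l)^2\Big].
$$

Each $q^l$ has degree at most $k$. We verify (5) at an arbitrary assortment $x$.

By Lemma 7(a), $q^l(x)\ge0$. This gives $q^l(x)\ge f^l(x)$ when $x\not\subseteq[l]$. Suppose now that $x\subseteq[l]$. If $l\in U^-_e$, then $x(C_e)=x(P_e)=0$ and hence $h_e=0$. If $l\in U^+_e$, then $x(P_e)=0$. Using $(1+Y)^2/2\ge2Y$ and Lemma 7(b), we get

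$$
q^l(x)\ge\frac1{c_0m}\sum_{e:\,l\in U^+_e}(J_e+2h_e)\ge f^l(x).
$$

It remains to bound $\sum_lq^l(x)$. Fix a node $I$ and extend the definition of $P_{(I,i)}$ to $i=0$. Since $P_{(I,i-1)}=C_{(I,i)}\cup P_{(I,i)}$, we have

$$
\sum_{i=1}^m|C_{(I,i)}|\,J_{(I,i)}=F(P_{(I,0)})-F(P_{(I,m)})-\sum_{i=1}^mF(C_{(I,i)})\le F(I)-\sum_{d=1}^{4m}F(I_d).
$$

The inequality uses superadditivity twice, in the forms $F(P_{(I,m)})\ge\sum_{d>3m}F(I_d)$ and $F(I)\ge F(P_{(I,0)})+\sum_i[F(U^-_{(I,i)})+F(U^+_{(I,i)})]$. Summing over all nodes gives

$$
\sum_e|C_e|J_e\le F([N])-\sum_jF(\{j\})\le N. \tag{10}
$$

Next, consider the vectors $\chi_e=\mathbf 1_{U^+_e}-\mathbf 1_{U^-_e}$ in $\mathbb R^N$. Each has sum zero and squared norm $2|C_e|$. Two distinct ones have disjoint supports if their nodes are equal or disjoint. If the node of $e'$ lies strictly inside the node of $e$, then $\chi_e$ is constant on the node of $e'$. The vectors $\chi_e$ are therefore orthogonal to each other and to the all-ones vector. Since $(Y^l)_{l\in[N]}=\sum_eh_e\chi_e$, we obtain

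$$
\sum_l(1+Y^l)^2=N+2\sum_e|C_e|h_e^2\le N+4\sum_e|C_e|J_e\le5N, \tag{11}
$$

where the first inequality uses Lemma 7(a) and $|P_e|\ge|C_e|$.

Because $|U^+_e|=|C_e|$, inequalities (10) and (11) give $\sum_lq^l(x)\le7N/(2c_0m)$. Thus $Z^{(k)}\le7N/(2c_0m)$, and the result follows from (9). $\square$

We can now state the main result.

**Proposition 9** *There is an absolute constant $c_1>0$ such that, for all $k\ge2$ and $n=\min\{N,L\}\ge2$,*

$$
c_1\min\Big\{n,\frac{k^2\log n}{\log k}\Big\}\le\Gamma_k(N,L)\le8\min\Big\{n,\frac{k^2\log n}{\log k}\Big\}.
$$

**Proof.** By (6), $\Gamma_k\le n$. This proves the upper bound when $k>n$, since the minimum then equals $n$. When $k\le n$, we also apply Proposition 5, using $\nu\le n$ and

$$
\lceil\log_{k+1}(n+1)\rceil=1+\lfloor\log_{k+1}n\rfloor\le2\log n/\log k.
$$

For the lower bound, we use Lemma 8 and add products and segments with zero weights as needed. If $n\ge4k^2$, take $m=k^2$ and $T=\lfloor\log n/\log(4k^2)\rfloor\ge\log n/(8\log k)$. If $4\le n<4k^2$, take $m=\lfloor n/4\rfloor\ge n/8$ and $T=1$. If $n<4$, use $\Gamma_k\ge1$. In all three cases, $c_1=c_0/112$ suffices. $\square$

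We have not tried to optimize the constants. The extremal instances have widely spread revenues and weights, and we do not suggest that they are typical.

The logarithmic limit depends on the optimal assortments $[j^l]$ being nested, and it fails if revenues may depend on the segment. To see this, let $N\ge2$ be a power of two. Let $\sigma^1,\dots,\sigma^{N-1}$ be the nonconstant rows of the Sylvester Hadamard matrix, and let $S_l=\{j:\sigma^l_j=1\}$. With a separate revenue order for each segment, the construction in Lemma 2(a) yields $f^l(x)=\mathbf 1\{x\subseteq S_l\}\,\bar x_{S_l}$. The linear forms $Y^l=\frac2N\sum_j\sigma^l_jx_j$ satisfy $|Y^l|\ge f^l$ and $\sum_l(Y^l)^2\le4$. Taking $q^l=N^{-1/2}+N^{1/2}(Y^l)^2/4$ gives $Z^{(2)}\le2\sqrt N$, whereas $Z^{(0)}=N-1$.

## 5 THE REMAINING DUALITY GAP

Let $\Delta_k(N,L)$ be the supremum of $Z^{(k)}/Z^{OPT}$ over instances with $N$ products and $L$ segments. We bound it from above by comparing a polynomial majorant of $f^l$ with the revenue of a randomly thinned assortment.

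**Lemma 10** *Let $k\ge1$, let $g$ be a polynomial of degree at most $k-1$ with $g(0)=1$, and let $\mu$ be a finite measure on $[0,1]$. Suppose that, with the convention $0^0=1$,*

$$
0\le g(t)\le\int\theta(1-\theta)^t\,d\mu(\theta)\quad\text{for }t=0,1,\dots,N.
$$

*Then $\Delta_k(N,L)\le\mu([0,1])$.*

**Proof.** With the coefficients in (3), let $q^l(x)=\sum_{j,A}\beta^l_{j,A}x_j\,g(x(A))$. This polynomial has degree at most $k$ and majorizes $f^l$ on the cube. Let $X_\theta$ keep each product of $x$ independently with probability $\theta$. By (3),

$$
\mathbb Ef^l(X_\theta)=\sum_{j,A}\beta^l_{j,A}x_j\,\theta(1-\theta)^{x(A)}.
$$

Hence $\sum_lq^l(x)\le\int\mathbb E\sum_lf^l(X_\theta)\,d\mu(\theta)\le\mu([0,1])Z^{OPT}$, and Lemma 1(a) applies. $\square$

**Proposition 11** *For all $k,N,L\ge1$,*

$$
\frac1{10}\min\Big\{L,1+\frac N{k^2}\Big\}\le\Delta_k(N,L)\le16\min\Big\{L,1+\frac N{k^2}\Big\}.
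$$

*Moreover, for fixed $k$ and $L$, $\Delta_k(N,L)\to L$ as $N\to\infty$.*

**Proof.** By (6), $\Delta_k\le L$. Let $r=\lceil k/2\rceil$ and $M=\lceil N/r^2\rceil$. Take $g(t)=\phi_r(t/N)^2$, which has degree $2r-2\le k-1$, and $d\mu=4M(M+1)(1-\theta)^{M-1}d\theta$. By (8),

$$
g(t)\le\min\{1,M/t\}^2\le\frac{4M^2}{(M+t)^2}\le\frac{4M(M+1)}{(M+t)(M+t+1)}=\int\theta(1-\theta)^t\,d\mu(\theta).
$$

Lemma 10 gives $\Delta_k\le4(M+1)\le8+16N/k^2$.

For the lower bound, let $n=\min\{N,L\}$ and $K=\lfloor N/n\rfloor$. Take the instance of Lemma 2(b) with $n$ intervals of $K$ products each, for which $Z^{OPT}=1$. Let the polynomials $q^l$ satisfy (5) with $z=Z^{(k)}$. For $A,A'\subseteq[n]$, define

$$
D_{ll'}=\sum_{j\in G_{l'}}\big[q^l(\{j\})-q^l(\emptyset)\big],\qquad D(A,A')=\sum_{l\in A}\sum_{l'\in A'}D_{ll'}.
$$

Let $X$ contain each product of $\bigcup_{l'\in A'}G_{l'}$ independently with probability $\theta$, and no other product. Then $\mathbb E\sum_{l\in A}q^l(X)$ is a polynomial in $\theta$ of degree at most $k$ with values in $[0,z]$. Its derivative at zero is $D(A,A')$, so (7) gives $|D(A,A')|\le k^2z$. Averaging over a uniformly random subset $A$ of $[n]$, we get

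$$
\frac12\sum_lD_{ll}=\mathbb E\big[D(A,A)-D(A,[n]\setminus A)\big]\le2k^2z.
$$

On the other hand, $q^l(\{j\})\ge1$ for $j\in G_l$ and $\sum_lq^l(\emptyset)\le z$, so $\sum_lD_{ll}\ge nK-Kz$. Therefore

$$
z\ge\frac{nK}{K+4k^2}.
$$

This proves the statement about the limit. Since $nK\ge N/2$, it also gives $1/z\le1/n+8k^2/N\le9\max\{1/L,k^2/N\}$. Together with $z\ge1$, we obtain $10z\ge1+\min\{L,N/k^2\}$, which implies the lower bound. $\square$

So, when the number of products is unrestricted, no fixed order improves the worst-case ratio $L$ of the zero multiplier bound. The last result shows that the gap closes quickly once the order passes $\sqrt N$.

**Proposition 12** *Let $L\ge2$ and $2^{1-N}\le\epsilon\le1/3$. The least $k$ with $\Delta_k(N,L)\le1+\epsilon$ is $\Theta(\sqrt{N\log(1/\epsilon)})$, with absolute constants.*

**Proof.** Let $a=\lceil\log_4(5/\epsilon)\rceil\ge2$ and $k=\lceil2\pi\sqrt{aN}\rceil$. If $a>N$, then $k>N$ and $\Delta_k=1$. Otherwise we use a polynomial version of the small-error search of Buhrman et al. (1999). Put $r_i=\lceil\pi\sqrt{N/i}\rceil$ and

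$$
g(t)=\prod_{i=1}^a\phi_{r_i}\Big(\frac ti\sin^2\frac\pi{r_i}\Big).
$$

The degree of $g$ is at most $\pi\sqrt N(2\sqrt a-1)\le k-1$. For $0\le t\le N$, all the arguments lie in $[0,1]$. The $i$th factor vanishes at $t=i$. By (8) and $r_i\sin(\pi/r_i)\ge2$, it lies between $0$ and $i/(4t)$. Hence $g(t)=0$ for $t=1,\dots,a$, and for integers $a<t\le N$,

$$
0\le g(t)\le\frac{a!}{(4t)^a}\le\frac{2\cdot4^{-a}}{t^2}\le\frac{\epsilon}{(t+1)(t+2)}.
$$

Lemma 10 now applies with $\mu$ equal to a unit mass at $\theta=1$ plus $\epsilon$ times Lebesgue measure, and gives $\Delta_k\le1+\epsilon$.

Conversely, suppose that $\Delta_k\le1+\epsilon$. Take the instance of Lemma 2(b) with $G_1=\{1\}$ and $G_2=\{2,\dots,N\}$, and polynomials satisfying (5) with $z=1+\epsilon$. When $x_1=1$, we have $f^1=1-f^2$, so $f^2\le q^2\le f^2+\epsilon$. Here $f^2$ is the logical OR of $x_2,\dots,x_N$. Buhrman et al. (1999) show that, for $2^{-d}\le\epsilon\le1/3$, every polynomial that is within $\epsilon$ of the OR function on $\{0,1\}^d$ has degree $\Omega(\sqrt{d\log(1/\epsilon)})$; see also Theorem 1 of de Wolf (2008). Taking $d=N-1$ completes the proof. $\square$
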